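\documentclass[reqno,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Rem}{\operatorname{Rem}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gr}{\operatorname{gr}}

\title{Finitely Many Subgraph Densities Force Random Geometric Graphs:\\ Every Dimension and Every Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph limit is finitely forcible if finitely many of its subgraph densities determine all the others. Erd\H{o}s--R\'enyi graphs and stochastic block models have this property. We study the same question for dense random geometric graphs, whose vertex types form a manifold.

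We prove that the answer is positive in every dimension and for every connection radius. The points may be drawn uniformly from any sphere or projective space, and joined when their distance lies in any prescribed finite union of intervals. The result is robust: a graph whose densities are within $\delta$ of the right values becomes a geometric graph after editing an $O(\delta^c)$ fraction of its pairs. For a generic non-uniform distribution of the points, finite forcibility fails. The proof rests on the eccentricity identity behind the gaussian test of Tan and Vershynin.
\end{abstract}

\section{Introduction}

\subsection{Forcing random geometric graphs}

In a latent space model of a network, every vertex has a hidden position, and edges are decided by distances. An observer who sees only the graph would like a certificate that such positions exist. The simplest data available are the frequencies of small subgraphs. For the Erd\H{o}s--R\'enyi model two of them suffice: a graph with the right numbers of edges and 4-cycles has about the right number of copies of every fixed graph \cite{Thomason,CGW}. We ask whether random geometric graphs admit a theorem of this kind.

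The question is best stated for \emph{graphons}, that is, symmetric measurable functions $U\colon\Omega^2\to[0,1]$ on a probability space $\Omega$. The adjacency matrix of a finite graph is an example. The density of a simple graph $F$ in $U$ is
\[
t(F,U):=\E\prod_{ij\in E(F)}U(x_i,x_j),
\]
where the $x_i$ are independent random points of $\Omega$. A graphon $W$ is \emph{finitely forcible} if there is a finite family $\F$ of simple graphs such that any graphon $U$ with $t(F,U)=t(F,W)$ for $F\in\F$ satisfies this equality for all $F$.

Our latent space $\M$ is a sphere $S^d$ with $d\ge1$, a real, complex or quaternionic projective space, or the Cayley plane. These are the compact connected two-point homogeneous spaces \cite{Wang}. We write $d$ for the real dimension and $\sigma$ for the uniform probability measure. We scale the diameter to $\pi$ and put $\ip{u,v}:=\cos\dist(u,v)$, which on a sphere is the usual inner product.

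\begin{definition}[Geometric model]\label{def:model}
Let $w\colon[-1,1]\to\{0,1\}$ be the indicator of a finite union of closed intervals of positive length, and assume that $w$ is not constant. The associated \emph{geometric graphon} on $(\M,\sigma)$ is
\[
W(u,v):=w(\ip{u,v}).
\]
It is \emph{reduced} if the neighborhoods of any two distinct points differ in a set of positive measure.
\end{definition}

For $\M=S^d$ and $w=1_{[s_0,1]}$ this is the limit of the standard spherical random geometric graph. The definition also covers Borsuk graphs, annulus graphs, and the graph joining nearly orthogonal random quantum states. Every model becomes reduced on passing to a quotient of $\M$, and threshold models are already reduced (Lemma \ref{lem:rho}).

\subsection{Previous work on finite forcibility}

Lov\'asz and S\'os \cite{LSos} proved that step functions are finitely forcible. Lov\'asz and Szegedy \cite{LS} found the first other examples, including indicators of the positivity sets of monotone polynomials on $[0,1]^2$. They also raised the geometric question in one case, $\M=S^2$ and $w=1_{[0,1]}$ \cite[Question 3]{LS}. In that case the codegree of two points is an affine function of their distance. For a general model the codegree need not be monotone, has interior singularities, and may be constant on whole intervals, so it does not determine the distance.

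Later work showed that finitely forcible graphons can be very complicated \cite{GKV,GKK}. Every graphon occurs as a part of one \cite{CKM}, even as a part of measure close to one \cite{KLNS}. These constructions add auxiliary parts, recognized by their degrees, which supply coordinates. They do not decide whether a given graphon is forcible by itself, and a geometric graphon has no such parts because all its vertices are alike. In another direction, Zhang \cite{Zhang} recently constructed real-analytic finitely forcible kernels. We know of no published proof of finite forcibility for a model in Definition \ref{def:model} with $d\ge2$.

In statistics, subgraph counts are used to tell a random geometric graph from an Erd\H{o}s--R\'enyi graph \cite{BDER,HMS}, and spectral methods recover distances when the model is known to hold \cite{AdC}. Here the alternative is an arbitrary graph, and the existence of positions is part of the conclusion.

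\subsection{Eccentricity in other contexts}

Our starting point is the characterization of gaussian vectors by Tan and Vershynin \cite{TV}, which builds on \cite{Tan}. For a random unit vector $X$ and a uniform unit vector $\theta$, their orthogonality lemma reads
\begin{equation}\label{eq:TV}
\E\ip{X,X'}^r-\E\ip{\theta,\theta'}^r=\big\|\E X^{\otimes r}-\E\theta^{\otimes r}\big\|^2,
\end{equation}
where primes denote independent copies. They call the tensor on the right the \emph{eccentricity tensor}. Identities of this type go back to Schoenberg \cite{Schoenberg}, and underlie spherical designs \cite{DGS} and Sobolev tests of uniformity \cite{Gine}.

We use \eqref{eq:TV} in both directions. As in \cite{TV}, a pair statistic bounds the eccentricity. Conversely, the eccentricity affects \emph{every} smooth pair statistic only at second order, and this is what lets finitely many tests replace infinitely many. We also apply the identity after reweighting the distribution by the neighborhood of a vertex. The sign argument in Lemma \ref{lem:wrong} is the classical one from Markov's moment problem \cite{KN}.

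\section{Main results}

\begin{theorem}[Geometric test]\label{thm:main}
Every geometric graphon is finitely forcible.
\end{theorem}

A finite graph will match the densities only approximately. The next theorem shows that an approximate match still produces the hidden positions, with polynomial bounds.

\begin{theorem}[Geometric test, robust]\label{thm:robust}
Let $W$ be a reduced geometric graphon. There are a finite family $\F$ of simple graphs, a constant $C$, and an exponent $c>0$ depending only on $d$, with the following property. Let $U$ be any graphon on $\Omega$, and let
\begin{equation}\label{eq:delta}
\delta:=\max_{F\in\F}|t(F,U)-t(F,W)|.
\end{equation}
Then there is a measurable map $X\colon\Omega\to\M$ such that
\[
\E\big|U(x,y)-W(X(x),X(y))\big|\le C\delta^c
\quad\text{and}\quad
\Big|\E\psi(X)-\int\psi\,d\sigma\Big|\le C\delta^c
\]
for every $1$-Lipschitz function $\psi$ on $\M$.
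\end{theorem}

For a graph on $n$ vertices, this places the vertices almost uniformly on $\M$ so that all but $C\delta^cn^2$ pairs obey the geometric rule. No randomness is assumed of the graph.

Theorem \ref{thm:main} survives when the edges are noisy, but not when the symmetry is broken.

\begin{corollary}[Noisy edges]\label{cor:noise}
Let $W$ be a geometric graphon and let $p_0,p_1\in[0,1]$ be distinct. Then $p_0+(p_1-p_0)W$ is finitely forcible, even among all bounded real symmetric kernels.
\end{corollary}

\begin{proposition}[Non-uniform points]\label{prop:generic}
Let $W$ be a reduced geometric graphon. For a residual set of positive continuous probability densities $\varphi$, the graphon $W$ on $(\M,\varphi\sigma)$ is not finitely forcible.
\end{proposition}

The proof of Theorem \ref{thm:robust} starts from a finite list of statistics which are smooth, but not polynomial, functions of rooted subgraph densities. Let $\eps^2$ be $\delta$ plus their total deviation from the values for $W$. We construct positions whose eccentricity is $O(\eps)$, and deduce that each sufficiently smooth statistic deviates by $O(\eps^2)$ times its norm. We then approximate the statistics in the list by polynomials to accuracy $\eta$. The polynomials are subgraph densities, and the errors are statistics of norm $O(\eta)$. This gives
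\begin{equation}\label{eq:absorb}
\eps^2\le C_\eta\delta+C\eta\,\eps^2,
\end{equation}
and for a fixed small $\eta$ the last term is absorbed into the left side.

\subsection{Organization of paper and notation}

Section \ref{sec:test} defines the statistics. Section \ref{sec:ecc} bounds the eccentricities, and Section \ref{sec:proof} proves both theorems. Lemmas concerning only the model are proved in Appendix \ref{app:model}, and the corollary and proposition in Appendix \ref{app:rest}.

Constants $C$, $c$ and those in $O(\cdot)$ may depend on $W$, but never on $U$, $\F$ or $\eta$. For kernels on $\Omega^2$, products and functions are taken pointwise, and $(A\circ B)(x,y):=\E_{x'}A(x,x')B(x',y)$. We write $\E A$ for the mean over $\Omega^2$, and $\|\cdot\|$ for the $L^2$ norm on $\Omega$ or $\Omega^2$.

\section{Construction of the test}\label{sec:test}

We recall some harmonic analysis on $\M$; see \cite{Gangolli}. The Laplacian has eigenspaces $H_0,H_1,\dots$, with dimensions $N_\ell\asymp(1+\ell)^{d-1}$ and eigenvalues of order $\ell^2$. An orthonormal basis $(Y_{\ell i})_i$ of $H_\ell$ satisfies
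\begin{equation}\label{eq:add}
\sum_iY_{\ell i}(u)Y_{\ell i}(v)=N_\ell P_\ell(\ip{u,v}),\qquad |P_\ell|\le P_\ell(1)=1.
\end{equation}
The $P_\ell$ are the Jacobi polynomials for the law of $\ip{\theta,\theta'}$, where $\theta,\theta'$ are independent and uniform. This law has density proportional to $(1-s)^a(1+s)^b$, with $a=d/2-1$ and $b\ge-1/2$.

We call a function $\kappa$ on $[-1,1]$ a \emph{profile}. The kernel $\kappa(\ip{u,v})$ acts on $H_\ell$ as the scalar $\hat\kappa(\ell):=\E(\kappa P_\ell)(\ip{\theta,\theta'})$. Write $\overline\kappa:=\hat\kappa(0)$ and $\lambda_\ell:=\hat w(\ell)$. Integration by parts gives
\begin{equation}\label{eq:decay}
|\hat\kappa(\ell)|\le C(1+\ell)^{1-n}\|\kappa\|_{C^n},
\qquad
|\kappa|_n:=\sum_\ell(1+\ell)^nN_\ell|\hat\kappa(\ell)|\le C\|\kappa\|_{C^{n+d+2}},
\end{equation}
where the norms on the right may be taken on $[-1,1]$ or on $\M^2$. Markov's inequality for polynomials gives $\|P_\ell\|_{C^n}\le C(1+\ell)^{2n}$. For a function or measure on $\M$ with coefficients $c_{\ell i}$, the Sobolev norm $\|\cdot\|_\alpha$ is $(\sum(1+\ell)^{2\alpha}c_{\ell i}^2)^{1/2}$.

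A \emph{graph kernel} is a linear combination of two-rooted densities, in $U$, of simple graphs with non-adjacent roots. Graph kernels are closed under pointwise products and under $\circ$. The basic one is
\[
D(x,y):=\tfrac12(\deg x+\deg y)-(U\circ U)(x,y)\in[0,1],\qquad \deg x:=\E_yU(x,y).
\]
For $U=W$ it is half the measure of the symmetric difference of two neighborhoods. Let $\rho$ be its profile, so that $W$ is reduced exactly when $\rho>0$ on $[-1,1)$.

\begin{lemma}[Codegree profile]\label{lem:rho}
The profile $\rho$ is continuous, and the following hold.
\begin{enumerate}[nosep,label=\alph*)]
\item It is smooth outside a finite set $\Theta\supset\{-1,1\}$. Near each $s_0\in\Theta$ we have $|\rho(s)-\rho(s_0)|\le C|s-s_0|^c$, and each derivative of $\rho$ is bounded by a negative power of $|s-s_0|$.
\item Near $s=1$, $\rho(s)$ is $\sqrt{1-s}$ times a smooth positive function.
\item If $W$ is not reduced, then $\M$ is a sphere, and $W$ is the pullback of a reduced geometric graphon on a real projective space or on a quotient circle.
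\end{enumerate}
\end{lemma}

From now on $W$ is reduced. We fix the following exponents, which depend only on $d$:
\begin{gather*}
\beta=3d+5,\qquad J=8d+13,\qquad j_1=3,\qquad j_2=2d+5,\qquad j_3=4J+2d+5,\\
q=j_3+d,\qquad k_0=q+d+2,\qquad k=4k_0.
\end{gather*}
The next polynomial flattens every singularity of $\rho$ except the one at $s=1$:
\[
\omega(z):=\prod_{s\in\Theta\setminus\{1\}}\big(z^2-\rho(s)^2\big)^{2N}.
\]

\begin{lemma}[Test polynomials]\label{lem:poly}
If $N$ is large enough, the following hold.
\begin{enumerate}[nosep,label=\alph*)]
\item If $\phi$ is a polynomial and $\omega$ divides $\phi'$, then $\phi(\rho)$ is $C^k$ on $[-1,1)$. If also the odd part of $\phi$ vanishes at $0$ to order greater than $2n$, where $n\le k$, then $\phi(\rho)\in C^n[-1,1]$.
\item For $j\in\{j_1,j_2,j_3\}$ let $\phi_j(z):=z^j\omega(z)^5$. Then $\widehat{\phi_j(\rho)}(\ell)=(c_j+o(1))\ell^{-j-d}$ with $c_j\ne0$.
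\item There are polynomials $\phi_0$ and $\Pi$, with $z^{2k+1}\omega^2$ dividing $\phi_0'$ and $\Pi(0)=0$, having the following property. Let $G$ be the graph kernel obtained by applying $\Pi$ to the integral operator $A:=\phi_0(D)$. Then for $U=W$, the profile $g$ of $G$ is in $C^k[-1,1]$ and satisfies $g'>0$.
\end{enumerate}
\end{lemma}

Fix such an $N$, and choose three more polynomials with
\[
h'=z\,\omega^2,\qquad \Phi'=\phi_{j_3},\qquad \Psi''=z^{2k}\omega.
\]
Since $h$ is even, $h(\rho)\in C^k$. For a polynomial $\phi$, let $\Rem_\phi(z,z_0):=\phi(z)-\phi(z_0)-\phi'(z_0)(z-z_0)$.

\begin{lemma}[Comparison]\label{lem:comp}
For all $z,z_0\in[0,1]$,
\begin{enumerate}[nosep,label=\alph*)]
\item $|\phi(z)-\phi(z_0)|\le C|h(z)-h(z_0)|$ for $\phi\in\{\phi_0,\phi_{j_1},\phi_{j_2}\}$;
\item $|\Rem_\Phi(z,z_0)|\le C|h(z)-h(z_0)|^2$;
\item $|\Rem_{\phi_0}(z,z_0)|+z_0^{2k}|\Rem_h(z,z_0)|\le C\Rem_\Psi(z,z_0)$.
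\end{enumerate}
\end{lemma}

The last ingredient turns approximate distances into positions. For a symmetric kernel $T$, let $\mathbf T$ be the random array $(T(x_i,x_j))_{1\le i<j\le r}$.

\begin{lemma}[Rounding]\label{lem:round}
There are an integer $r$ and smooth functions $\chi,\Gamma\ge0$ of such arrays with the following properties. For $T=\ip{\cdot,\cdot}$ on $\M$, we have $\E\chi(\mathbf T)=1$ and $\E\Gamma(\mathbf T)=0$. For any bounded symmetric $T$ with $\E\chi(\mathbf T)\ge1/2$, there is a measurable $X\colon\Omega\to\M$ with
\[
\E\big(T(x,y)-\ip{X(x),X(y)}\big)^2\le C\,\E\Gamma(\mathbf T).
\]
\end{lemma}

We can now define the test. Extend $g$ to a $C^k$ diffeomorphism of $\R$, extend $h(\rho)$ to a $C^k$ function on $\R$, and put
\[
T:=g^{-1}(G),\qquad R_\ell:=U\circ P_\ell(T)-\lambda_\ell P_\ell(T).
\]
For $U=W$ we have $T=\ip{\cdot,\cdot}$ and $R_\ell=0$. Let $s_1,s_2,\dots\in(-1,1)$ be the finitely many jumps of $w$, and let $\zeta(s):=\pm\prod_i(s-s_i)^J$. As $J$ is odd, the sign can be chosen so that $w=1_{\{\zeta\ge0\}}$. Choose $L\ge\deg\zeta$ so that each of the three sequences in Lemma \ref{lem:poly}b) has the sign of its constant $c_j$ for all $\ell>L$.

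The four quantities
\begin{equation}\label{eq:exact}
\big\|\phi_j(D)\circ1-\overline{\phi_j(\rho)}\big\|^2\quad(j=j_1,j_2),\qquad \E\Phi(D),\qquad \E\Psi(D)
\end{equation}
are linear combinations of densities from a finite family $\F_0$. Let $\F\supset\F_0$ be finite and let $\delta$ be as in \eqref{eq:delta}. The \emph{defect} $\eps\ge0$ of $U$ is defined by
\begin{equation}\label{eq:defect}
\begin{split}
\eps^2:={}&\delta+|\E\chi(\mathbf T)-1|+\E\Gamma(\mathbf T)+\|h(D)-h(\rho)(T)\|^2\\
&+\sum_{\ell=1}^L\|P_\ell(T)\circ1\|^2+\sum_{\ell=0}^L\Big(\|R_\ell\|^2+|\E R_\ell P_\ell(T)|\Big).
\end{split}
\end{equation}
Every term vanishes for $U=W$.

\section{Proof of the eccentricity bounds}\label{sec:ecc}

In all lemmas of this section and the next, we assume that $\eps\le\eps_0$ for a small constant $\eps_0>0$. Take $X$ from Lemma \ref{lem:round}, let $\nu$ be its law, and put $\tau(x,y):=\ip{X(x),X(y)}$. Then
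\begin{equation}\label{eq:close}
\|T-\tau\|+\|G-g(\tau)\|+\|h(D)-h(\rho(\tau))\|\le C\eps.
\end{equation}
The \emph{eccentricity} of $X$ is the signed measure $f:=\nu-\sigma$, and we write $f(\psi):=\int\psi\,df$. By \eqref{eq:add}, the identity \eqref{eq:TV} takes the form
\begin{equation}\label{eq:energy}
\E\kappa(\tau)-\overline\kappa=\sum_{\ell\ge1}\hat\kappa(\ell)\sum_if(Y_{\ell i})^2\qquad\text{whenever }|\kappa|_0<\infty.
\end{equation}

\begin{lemma}[Eccentricity]\label{lem:ecc}
We have $\|f\|_{-\beta}\le C\eps$. Consequently, for every continuous profile $\kappa$,
\begin{equation}\label{eq:second}
|\E\kappa(\tau)-\overline\kappa|\le C|\kappa|_{2\beta}\,\eps^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $j\in\{j_1,j_2\}$. By the choice of $L$, there is a profile $a_j=\pm\phi_j(\rho)+\sum_{\ell\le L}b_\ell P_\ell$ with $\hat a_j(0)=0$ and $\hat a_j(\ell)\asymp\ell^{-j-d}$ positive for all $\ell\ge1$. Put $A_j:=\pm\phi_j(D)+\sum_{\ell\le L}b_\ell P_\ell(T)$. Then $\|A_j\circ1\|\le C\eps$ by \eqref{eq:exact} and \eqref{eq:defect}, and $\|A_j-a_j(\tau)\|\le C\eps$ by \eqref{eq:close} and Lemma \ref{lem:comp}a). Hence the potential
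\[
\psi_j(u):=\int a_j(\ip{u,v})\,d\nu(v)=\sum_{\ell,i}\hat a_j(\ell)f(Y_{\ell i})Y_{\ell i}(u)
\]
satisfies $\int\psi_j^2\,d\nu\le C\eps^2$.

Let $\gamma:=(d+3)/2$. Taking $j=j_1=3$ and using \eqref{eq:energy}, we get a first bound
\begin{equation}\label{eq:rough}
\|f\|_{-\gamma}^2\le C\,\E a_3(\tau)=C\int\psi_3\,d\nu\le C\eps.
\end{equation}
To improve the power of $\eps$, take $\psi:=\psi_{j_2}$. Since $j_2+d=\beta$, we have $\|\psi\|_\alpha\asymp\|f\|_{\alpha-\beta}$. Therefore
\[
\|f\|_{-\beta}^2\le C\int\psi^2\,d\sigma\le C\eps^2+C|f(\psi^2)|.
\]
The Sobolev space of order $\gamma>d/2$ is an algebra. By Cauchy--Schwarz and $\beta\ge3\gamma$,
\[
|f(\psi^2)|\le C\|f\|_{-\gamma}\|f\|_{\gamma-\beta}^2
\le C\|f\|_{-\gamma}\|f\|_{2\gamma-\beta}\|f\|_{-\beta}
\le C\|f\|_{-\gamma}^2\|f\|_{-\beta}.
\]
With \eqref{eq:rough} this gives $\|f\|_{-\beta}^2\le C\eps^2+C\eps\|f\|_{-\beta}$, which proves the first claim. The second follows from \eqref{eq:energy}.
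\end{proof}

Next we reweight by the neighborhood of a vertex $x$. The \emph{reweighted eccentricity} is the signed measure
\[
f_x(\psi):=\E_yU(x,y)\psi(X(y))-\int W(X(x),v)\psi(v)\,d\sigma(v).
\]
Write $\tilde Y_{\ell i}:=Y_{\ell i}(X)$ and $e_{\ell i}(x):=f_x(Y_{\ell i})$, so that $U\tilde Y_{\ell i}=\lambda_\ell\tilde Y_{\ell i}+e_{\ell i}$ when $U$ acts as an operator. Put
\[
V_\ell:=\frac1{N_\ell}\sum_i\|e_{\ell i}\|^2,\qquad B(\kappa):=\E U\kappa(\tau)-\overline{w\kappa}.
\]
By \eqref{eq:add} we have $\sum_i\tilde Y_{\ell i}^2=N_\ell$ pointwise, so $B(P_\ell)=N_\ell^{-1}\sum_i\E e_{\ell i}\tilde Y_{\ell i}$ and
\begin{equation}\label{eq:codeg}
\E P_\ell(\tau)(U\circ U)=\frac1{N_\ell}\sum_i\|U\tilde Y_{\ell i}\|^2=\lambda_\ell^2+2\lambda_\ell B(P_\ell)+V_\ell.
\end{equation}
This is the reweighted form of \eqref{eq:TV}. It has a linear term $B$, which the next two lemmas control.

\begin{lemma}[Low frequencies]\label{lem:low}
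For $\ell\le L$ we have $V_\ell+|B(P_\ell)|\le C\eps^2$.
\end{lemma}

\begin{proof}
Let $\Delta:=P_\ell(T)-P_\ell(\tau)$ and $Q:=U\circ P_\ell(\tau)-\lambda_\ell P_\ell(\tau)$. Then $\|\Delta\|\le C\eps$, and so $\|Q\|\le\|R_\ell\|+C\eps\le C\eps$. By \eqref{eq:add},
\[
Q(x,y)=N_\ell^{-1}\sum_ie_{\ell i}(x)\tilde Y_{\ell i}(y).
\]
By Lemma \ref{lem:ecc}, the Gram matrix of $(\tilde Y_{\ell i})_i$ is $I+O(\eps)$. For small $\eps_0$ it follows that $V_\ell\le C\eps^2$, and then that $\E QP_\ell(\tau)=B(P_\ell)/N_\ell+O(\eps^2)$. Since $U$ is symmetric,
\[
\E R_\ell P_\ell(T)=\E QP_\ell(\tau)+2\E Q\Delta+O(\|\Delta\|^2).
\]
The left side and the last two terms are $O(\eps^2)$.
\end{proof}

\begin{lemma}[Wrong edges]\label{lem:wrong}
We have $\E|U-w(\tau)|\,|\zeta(\tau)|\le C\eps^2$, and $|B(P_\ell)|\le C(1+\ell)^{2J}\eps^2$ for all $\ell$.
\end{lemma}

\begin{proof}
Since $0\le U\le1$, the product $(w(\tau)-U)\zeta(\tau)$ is nonnegative. Its mean is
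\[
\big(\E(w\zeta)(\tau)-\overline{w\zeta}\big)-B(\zeta).
\]
The first term is $O(\eps^2)$ by \eqref{eq:second}, because $w\zeta\in C^{J-1}$ and $J-1\ge2\beta+d+2$. The second is $O(\eps^2)$ by Lemma \ref{lem:low}, because $\deg\zeta\le L$.

Now write $P_\ell=\kappa_0+\kappa_1$, where $\deg\kappa_0<\deg\zeta$ and $\zeta$ divides $\kappa_1$. The polynomial $\kappa_0$ is the Hermite interpolant of $P_\ell$ at the jumps, so its coefficients are at most $M:=C(1+\ell)^{2J}$. Hence $|B(\kappa_0)|\le CM\eps^2$ and $\|\kappa_1\|_{C^J}\le CM$. Since $\kappa_1$ vanishes to order $J$ at each jump, $|\kappa_1|\le CM|\zeta|$ and $\|w\kappa_1\|_{C^{J-1}}\le CM$. The first claim and \eqref{eq:second} now give
\[
B(\kappa_1)=\E(U-w(\tau))\kappa_1(\tau)+\big(\E(w\kappa_1)(\tau)-\overline{w\kappa_1}\big)=O(M\eps^2).\qedhere
\]
\end{proof}

\begin{lemma}[Reweighted eccentricity]\label{lem:high}
For all $\ell$ we have $N_\ell V_\ell\le C(1+\ell)^q\eps^2$. Moreover, $\E\Rem_\Psi(D,\rho(\tau))\le C\eps^2$.
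\end{lemma}

\begin{proof}
By Lemma \ref{lem:low} with $\ell=0$, the function $\deg-\lambda_0$ has norm $O(\eps)$ and mean $O(\eps^2)$. For $\ell\ge1$, Lemma \ref{lem:ecc} gives $|\E_yP_\ell(\tau(x,y))|\le C(1+\ell)^\beta\eps$. Together with \eqref{eq:second}, these bounds yield
\[
\E P_\ell(\tau(x,y))\deg x=\lambda_01_{\{\ell=0\}}+O\big((1+\ell)^{2\beta}\eps^2\big).
\]
Note that $\hat\rho(\ell)=\lambda_01_{\{\ell=0\}}-\lambda_\ell^2$. Subtract \eqref{eq:codeg}, apply Lemma \ref{lem:wrong}, and sum against the expansion $\kappa=\sum N_\ell\hat\kappa(\ell)P_\ell$. We obtain
\begin{equation}\label{eq:linD}
\E\kappa(\tau)D=\overline{\kappa\rho}-\sum_\ell\hat\kappa(\ell)N_\ell V_\ell+O(|\kappa|_{2J}\,\eps^2).
\end{equation}

For any polynomial $\phi$, put $\phi^*(z):=\phi(z)-z\phi'(z)$. Then $(\phi^*)'=-z\phi''$ and
\begin{equation}\label{eq:taylor}
\phi(D)=\phi'(\rho(\tau))\,D+\phi^*(\rho(\tau))+\Rem_\phi(D,\rho(\tau)).
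\end{equation}
Let $\phi\in\{\Phi,\Psi\}$. Then $z^{j_3-1}\omega$ divides $\phi''$, so $\phi'(\rho)$ and $\phi^*(\rho)$ lie in $C^{2J+d+2}$ by Lemma \ref{lem:poly}a). Also $\E\phi(D)=\overline{\phi(\rho)}+O(\delta)$ by \eqref{eq:exact}. Taking means in \eqref{eq:taylor} and using \eqref{eq:second} and \eqref{eq:linD}, we get
\begin{equation}\label{eq:bregman}
\E\Rem_\phi(D,\rho(\tau))=\sum_\ell\widehat{\phi'(\rho)}(\ell)\,N_\ell V_\ell+O(\eps^2).
\end{equation}

For $\phi=\Phi$, the left side is $O(\eps^2)$ by Lemma \ref{lem:comp}b) and \eqref{eq:close}. The terms with $\ell\le L$ are $O(\eps^2)$ by Lemma \ref{lem:low}. The remaining terms all have the same sign, so each is $O(\eps^2)$. Their coefficients have order $\ell^{-j_3-d}=\ell^{-q}$, which proves the first claim. The second follows from \eqref{eq:bregman} with $\phi=\Psi$, since $\Psi'(\rho)\in C^k$.
\end{proof}

\section{Proof of the geometric test}\label{sec:proof}

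We now show that smooth statistics deviate only at second order. We begin with nonlinear functions of $D$.

\begin{lemma}\label{lem:nonlinear}
Let $\kappa\in C^k[-1,1]$. Then
\[
\big|\E\kappa(\tau)\phi_0(D)-\overline{\kappa\,\phi_0(\rho)}\big|\le C\|\kappa\|_{C^{k_0}}\eps^2.
\]
If $\kappa$ and its derivatives of order less than $k$ vanish at $s=1$, then also
\[
\big|\E\kappa(\tau)h(D)-\overline{\kappa\,h(\rho)}\big|\le C\|\kappa\|_{C^k}\eps^2.
\]
\end{lemma}

\begin{proof}
Let $\phi$ be $\phi_0$ or $h$, and scale the corresponding norm of $\kappa$ to one. The profiles $\kappa\phi'(\rho)$ and $\kappa\phi^*(\rho)$ are bounded in $C^{k_0}$. This follows from Lemma \ref{lem:poly}a), except near $s=1$ when $\phi=h$. There the $n$-th derivative of a polynomial in $\rho$ is $O((1-s)^{-n})$, while $\kappa^{(n)}=O((1-s)^{k-n})$, which suffices.

Multiply \eqref{eq:taylor} by $\kappa(\tau)$ and take means. By \eqref{eq:second}, \eqref{eq:linD} and Lemma \ref{lem:high}, the first two terms contribute $\overline{\kappa\phi(\rho)}+O(\eps^2)$. For the third, note that $\rho\ge c\sqrt{1-s}$, so that $|\kappa|\le C\rho^{2k}$ in the case $\phi=h$. In both cases Lemma \ref{lem:comp}c) bounds the third term by $C\Rem_\Psi(D,\rho(\tau))$, whose mean is $O(\eps^2)$.
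\end{proof}

\begin{lemma}\label{lem:G}
For every continuous profile $\kappa$, we have $|\E\kappa(\tau)(G-g(\tau))|\le C|\kappa|_{2k_0}\eps^2$.
\end{lemma}

\begin{proof}
It suffices to treat $\kappa=P_\ell$. Recall that $G=\Pi(A)$ as an operator. Let $a_0:=\phi_0(\rho)\in C^k$ and $\alpha:=\hat a_0(\ell)$. Expanding $\Pi$ to second order about $\alpha$ and using \eqref{eq:add}, we get
\[
\E P_\ell(\tau)G=\Pi(\alpha)+\Pi'(\alpha)\big(\E P_\ell(\tau)A-\alpha\big)
+O\Big(\frac1{N_\ell}\sum_i\|A\tilde Y_{\ell i}-\alpha\tilde Y_{\ell i}\|^2\Big).
\]
The middle term is $O((1+\ell)^{2k_0}\eps^2)$ by Lemma \ref{lem:nonlinear}. For the last term, write
\[
A\tilde Y_{\ell i}-\alpha\tilde Y_{\ell i}=(A-a_0(\tau))\tilde Y_{\ell i}+f\big(a_0(\ip{X,\cdot})Y_{\ell i}\big).
\]
We have $\|A-a_0(\tau)\|\le C\eps$ by Lemma \ref{lem:comp}a), and the second summand is $O((1+\ell)^\beta\eps)$ by Lemma \ref{lem:ecc}. So the last term is $O((1+\ell)^{2\beta}\eps^2)$. Finally, $\Pi(\alpha)=\hat g(\ell)=\E P_\ell(\tau)g(\tau)+O((1+\ell)^{2k_0}\eps^2)$ by \eqref{eq:second}.
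\end{proof}

Let $K$ be a compact interval containing the values of $G$ for all graphons. A \emph{smooth statistic} is a functional
\[
\Lambda(U)=\E\,Z(x_1,x_2)\,\Xi\big((G(x_i,x_j))_{1\le i<j\le n,\ (i,j)\ne(1,2)}\big),
\]
where $Z\in\{1,U,U\circ U\}$ and $\Xi$ is a $C^k$ function of variables in $K$. If $\Xi$ is a polynomial, then $\Lambda$ is a linear combination of densities of simple graphs.

\begin{lemma}[Smooth statistics]\label{lem:smooth}
We have $|\Lambda(U)-\Lambda(W)|\le C_n\|\Xi\|_{C^k}\,\eps^2$.
\end{lemma}

\begin{proof}
Assume $\|\Xi\|_{C^k}=1$, and let $Z_0$ be the kernel $Z$ in the case $U=W$. We need two estimates. First, there is a function $\xi$ with $\|\xi\|\le C\eps$ such that for all $\psi\in C^{k_0}(\M)$,
\begin{equation}\label{eq:one}
\Big|\E_yZ(x,y)\psi(X(y))-\int Z_0(X(x),v)\psi(v)\,d\sigma(v)\Big|\le\xi(x)\|\psi\|_{C^{k_0}}.
\end{equation}
For $Z=1$ this is Lemma \ref{lem:ecc}. For $Z=U$ take $\xi(x)=C\|f_x\|_{-k_0}$ and use Lemma \ref{lem:high}. For $Z=U\circ U$ apply that bound twice, noting that the operator $W$ does not increase Sobolev norms. Second,
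\begin{equation}\label{eq:two}
\Big|\E Z\kappa(\tau)-\iint Z_0(u,v)\kappa(\ip{u,v})\,d\sigma\,d\sigma\Big|\le C|\kappa|_q\,\eps^2,
\end{equation}
by \eqref{eq:second}, \eqref{eq:codeg} and Lemmas \ref{lem:wrong} and \ref{lem:high}.

We also note that if $\psi$ is $C^m$ on $\M^n$, then $\int Z_0(u_1,u_2)\psi\,d\sigma(u_2)$ is $C^m$ in the other variables, with norm $O(\|\psi\|_{C^m})$. Indeed, locally $u_1=Ru_0$ for an isometry $R$ depending smoothly on $u_1$, and the substitution $u_2\mapsto Ru_2$ removes $u_1$ from $Z_0$.

Put $X_i:=X(x_i)$ and $\Delta:=G-g(\tau)$. Taylor's formula and \eqref{eq:close} give
\[
\Lambda(U)=\E Z\psi(X_1,\dots,X_n)+\sum_{(i,j)\ne(1,2)}\E Z\psi_{ij}(X_1,\dots,X_n)\Delta(x_i,x_j)+O(\eps^2),
\]
where $Z=Z(x_1,x_2)$, and $\psi,\psi_{ij}$ are isometry invariant and bounded in $C^{k-1}$.

Consider the term $(i,j)$. By symmetry we may assume that $2\notin\{i,j\}$. Integrate out $x_2$ using \eqref{eq:one}, and then all variables other than $x_i,x_j$ using Lemma \ref{lem:ecc}. The coefficient of $\Delta(x_i,x_j)$ becomes an invariant $C^{k-1}$ function of $(X_i,X_j)$, plus an error of norm $O(\eps)$. The error contributes $O(\eps^2)$ by Cauchy--Schwarz. By two-point homogeneity the invariant function is a profile, so it contributes $O(\eps^2)$ by Lemma \ref{lem:G} and \eqref{eq:decay}.

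For the main term with $n\ge3$, let $F(u):=\E Z\psi(X_1,\dots,X_{n-1},u)$. Apply the same integrations to $\psi$ and to its derivatives in $u$ of order at most $k_0$. This shows that $F$ is within $C\eps$, in $C^{k_0}$, of the corresponding function for $W$. That function is constant by invariance, and $f$ annihilates constants. Hence
\[
\int F\,d\nu=\int F\,d\sigma+O(\eps^2).
\]
The integral on the right is a main term with $n-1$ variables. By induction we reach $n=2$, which is \eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:robust}]
Fix $\eta\in(0,1)$. We first prove \eqref{eq:absorb} for a suitable $\F$, assuming $\eps\le\eps_0$.

Apart from $\delta$ and the term containing $h(D)$, each term of \eqref{eq:defect} is the absolute value of a linear combination of smooth statistics that vanishes at $W$. For example,
\[
\|U\circ P_\ell(T)\|^2=\E\,(U\circ U)(x_1,x_2)\,P_\ell(T(x_1,x_3))\,P_\ell(T(x_2,x_3)).
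\]
When $Z=1$ we let $x_1,x_2$ be dummy variables. Write each of the finitely many functions $\Xi$ involved as a polynomial plus an error of $C^k$ norm at most $\eta$. Add to $\F$ the graphs arising from the polynomials. By Lemma \ref{lem:smooth}, each of these terms is at most $C_\eta\delta+C\eta\eps^2$.

The remaining term is $\|h(D)-b(G)\|^2$, where $b:=h(\rho)(g^{-1})\in C^k(K)$. Approximate $b^{(k)}$ uniformly by a polynomial and integrate $k$ times from $g(1)$. This gives a polynomial $\tilde b$ such that $e:=b-\tilde b$ has $C^k$ norm at most $\eta$, and its derivatives of order less than $k$ vanish at $g(1)$. We have
\[
\|h(D)-b(G)\|^2=\|h(D)-\tilde b(G)\|^2+\E(b^2-\tilde b^2)(G)-2\E h(D)e(G).
\]
The first summand is a combination of densities, whose graphs we add to $\F$. The second is a smooth statistic of norm $O(\eta)$. For the third, \eqref{eq:close} gives
\[
\E h(D)e(G)=\E h(D)e(g(\tau))+\E h(\rho(\tau))\,e'(g(\tau))\,(G-g(\tau))+O(\eta\eps^2).
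\]
By Lemmas \ref{lem:nonlinear} and \ref{lem:G}, this is within $C\eta\eps^2$ of its value for $W$. So \eqref{eq:absorb} holds when $\eps\le\eps_0$. It also holds when $\eps>\eps_0$, since each approximation error is then trivially at most $C\eta\le C\eta\eps^2/\eps_0^2$.

The constant $C$ in \eqref{eq:absorb} depends on neither $\eta$ nor $\F$. Choose $\eta$ with $C\eta\le1/2$. This fixes $\F$, and every graphon satisfies $\eps^2\le C'\delta$.

We may now assume that $\delta$ is so small that $\eps\le\eps_0$, as otherwise any $X$ will do. Smoothing a $1$-Lipschitz function $\psi$ at scale $\alpha$ and applying Lemma \ref{lem:ecc} gives $|f(\psi)|\le C(\alpha+\alpha^{-\beta}\eps)$. Hence $|f(\psi)|\le C\eps_1$, where $\eps_1:=\eps^{1/(\beta+1)}$. Using a Lipschitz majorant, we see that $\tau$ lies within $\alpha$ of a jump of $w$ with probability at most $C(\alpha+\eps_1/\alpha)$. Outside this event $|\zeta(\tau)|\ge c\alpha^J$, so Lemma \ref{lem:wrong} gives
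\[
\E|U-w(\tau)|\le C\big(\alpha+\eps_1/\alpha+\alpha^{-J}\eps^2\big).
\]
Take $\alpha=\eps^{1/J}$, or let $\alpha\to0$ if $\eps=0$. Since $J>2(\beta+1)$, the right side is $O(\eps^{1/J})$. The theorem follows with $c=1/(2J)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:rho}c) we may assume that $W$ is reduced. If $\delta=0$, then Theorem \ref{thm:robust} gives a uniformly distributed $X$ with $U(x,y)=W(X(x),X(y))$ almost everywhere. Hence all densities agree.
\end{proof}

\section{Discussion}

Finitely many subgraph densities can thus determine a continuous geometry, including its dimension, its metric and its measure. In particular, each geometric graphon is, up to equality of all densities, the unique solution of an extremal problem: minimize $\sum_{F\in\F}(t(F,U)-t(F,W))^2$.

Symmetry enters in two ways. Transitivity removes the terms that are linear in the eccentricity. Two-point homogeneity makes the boundary between edges and non-edges a finite union of orbits, so finitely many values of $B$ control the rest in Lemma \ref{lem:wrong}. The proof gives the explicit exponent $c=1/(16d+26)$, but we have not bounded the size of $\F$.

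\subsection{Conjectures and questions}

We conjecture that Theorem \ref{thm:main} holds for every step function $w\colon[-1,1]\to[0,1]$. Corollary \ref{cor:noise} covers two values, and the obstacle to three is the sign argument in Lemma \ref{lem:wrong}. We do not know whether random geometric graphs on flat tori of dimension at least two are finitely forcible, since there the boundary consists of infinitely many orbits. It would also be interesting to know whether, for threshold graphs on spheres, one family $\F$ works in all dimensions.

\appendix

\section{Details for Section \ref{sec:test}}\label{app:model}

Embed $\M$ in the unit sphere of $\R^{N_1}$ by $u\mapsto N_1^{-1/2}(Y_{1i}(u))_i$. The Euclidean inner product is then $P_1(\ip{u,v})$, an increasing affine function of $\ip{u,v}$. The image spans $\R^{N_1}$, and it is an orbit of the compact group $\mathcal G$ of orthogonal maps preserving it. An orbit of a compact linear group is a real algebraic set, and by homogeneity it is nonsingular. So there is a polynomial map $Q$ with zero set $\M$ such that $\ker dQ$ is the tangent space at each point of $\M$.

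\begin{proof}[Proof of Lemma \ref{lem:rho}]
Continuity holds because the neighborhood of $u$ depends continuously on $u$ in $L^1$.

a) We use the theorem of Comte, Lion and Rolin \cite{CLR}. It states that the $d$-dimensional volume of the fibers of a globally subanalytic family of sets of dimension at most $d$ is, where finite, a polynomial in globally subanalytic functions of the parameter and their logarithms. It applies to $\rho$, whose defining family is semialgebraic. A globally subanalytic function of one variable is analytic off a finite set and has convergent one-sided Puiseux expansions. Hence $\rho$ is analytic off a finite set, and near each point $s_0$ of this set, $\rho(s_0\pm x)$ is a polynomial in $\log x$ whose coefficients are convergent Puiseux series. This gives the bounds on derivatives. As $\rho$ is continuous, every nonconstant term carries a positive power of $x$, which gives the H\"older bound.

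b) For close $u,v$, the symmetric difference of their neighborhoods is, up to null sets, the disjoint union of the sets $B(u,r_i)\triangle B(v,r_i)$, where $r_i=\arccos s_i$. So it suffices to treat balls of one radius $r\in(0,\pi)$.

Let $u_\alpha$ be a unit speed geodesic and $B_\alpha:=B(u_\alpha,r)$. Since $\ip{u_\alpha,u_{\alpha'}}=\cos(\alpha-\alpha')$, the geodesic is a round circle in $\R^{N_1}$. Hence
\[
\ip{v,u_\alpha}-\ip{v,u_{-\alpha}}=2\lambda(v)\sin\alpha,\qquad\lambda(v):=\partial_\alpha\ip{v,u_\alpha}\big|_{\alpha=0}.
\]
For small $\alpha>0$ it follows that
\[
\sigma(B_\alpha\setminus B_{-\alpha})=m(\alpha)-m(-\alpha),\qquad m(\alpha):=\sigma(B_\alpha\cap\{\lambda>0\}).
\]
For a unit tangent vector $\xi$, the first variation formula gives $\lambda(\exp_{u_0}r\xi)=(\xi\cdot\dot u_0)\sin r$. So $0$ is a regular value of $\lambda$ on the smooth hypersurface $\partial B_0$. By this transversality $m$ is smooth near $0$. Also $m'(0)>0$, because $\partial B_\alpha$ moves outwards where $\lambda>0$. Thus $(m(\alpha)-m(-\alpha))/\sin\alpha$ is smooth, even and positive near $0$, and so it is a smooth function of $s=\cos2\alpha$. Finally, $\sqrt{1-s}=\sqrt2\sin\alpha$.

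c) The relation $\rho(\ip{u,v})=0$ is a closed invariant equivalence relation, and by b) its classes are finite. The class of $u$ is a union of distance spheres about $u$. For $d\ge2$, the only finite distance sphere of positive radius is the antipode in $S^d$. In that case $w$ is even, and $W$ descends to real projective space. For $d=1$ the classes are the cosets of a finite subgroup, and $W$ descends to the quotient circle.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:poly}]
a) Let $s_0\in\Theta\setminus\{1\}$. By the chain rule and Lemma \ref{lem:rho}a), the derivatives of $\phi(\rho)$ of orders $1,\dots,k$ are $O(|s-s_0|^{c(2N-k)-C})$, with $c$ and $C$ independent of $N$ and $\phi$. For large $N$ they tend to zero at $s_0$. Near $s=1$, Lemma \ref{lem:rho}b) shows that even powers of $\rho$ are smooth, and that $\rho^j\in C^n$ for $j>2n$.

b) Since $\omega$ is even and $\omega(0)>0$, near $s=1$ the profile $\phi_j(\rho)$ is $(1-s)^{j/2}$ times a smooth positive function. Hence it differs by a function in $C^k[-1,1]$ from a finite sum $\sum_{n\ge0}b_n(1-s)^{j/2+n}$ with $b_0>0$. The $C^k$ function has coefficients $O(\ell^{1-k})=o(\ell^{-j-d})$. By Rodrigues' formula, the $\ell$-th coefficient of $(1-s)^\alpha$ is a positive constant times
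\[
\frac{(-\alpha)_\ell\,(b+1)_\ell}{(a+1)_\ell\,(a+b+\alpha+2)_\ell},
\]
where $a,b$ are the Jacobi parameters and $(\cdot)_\ell$ is the rising factorial. For non-integer $\alpha>0$ this is asymptotic to a nonzero multiple of $\ell^{-2\alpha-d}$. The claim follows because $j$ is odd.

c) For $\phi\in C[0,1]$ let $\alpha_\ell:=\widehat{\phi(\rho)}(\ell)$. We want
\begin{equation}\label{eq:simple}
\alpha_1\ne0\quad\text{and}\quad\alpha_1\ne\alpha_\ell\ \text{ for all }\ell\ne1.
\end{equation}
The profile $\rho$ is strictly monotone near $1$ and bounded away from zero elsewhere. So every continuous profile supported close enough to $1$ has the form $\phi(\rho)$, and no nonzero polynomial is orthogonal to all of these. Each equality excluded by \eqref{eq:simple} therefore defines a proper closed hyperplane in $C[0,1]$. By Baire's theorem some $\phi$ satisfies \eqref{eq:simple}. The condition is open, since the $\alpha_\ell$ tend to zero and are $1$-Lipschitz in $\phi$.

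The polynomials whose derivative is divisible by $z^{2k+1}\omega^2$ form an algebra. It contains the constants and a strictly increasing function on $[0,1]$, so it is dense in $C[0,1]$. Choose $\phi_0$ in this algebra satisfying \eqref{eq:simple}, and put
\[
\Pi(x):=\Big(\frac x{\alpha_1}\Big)^m\prod_{\ell\ne1:\ |\alpha_\ell|\ge|\alpha_1|}\frac{x-\alpha_\ell}{\alpha_1-\alpha_\ell}.
\]
Then $g=\sum_\ell N_\ell\Pi(\alpha_\ell)P_\ell$. Since $\alpha_\ell=O(1/\ell)$, dominated convergence shows that $g\to N_1P_1$ in $C^k$ as $m\to\infty$. Any large $m$ will do.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:comp}]
Let $I$ be the interval between $z_0$ and $z$. Since $h'\ge0$ on $[0,1]$,
\[
|h(z)-h(z_0)|=\int_Ih',\qquad\Rem_\phi(z,z_0)=\int_I|z-y|\,\phi''(y)\,dy.
\]
For polynomials $p,p_1,p_2$ of bounded degree, rescaling $I$ to $[0,1]$ and using compactness gives
\[
\sup_I|p|\asymp\frac1{|I|}\int_I|p|\asymp\frac1{|I|^2}\int_I|z-y||p(y)|\,dy,\qquad
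\sup_I|p_1p_2|\asymp\sup_I|p_1|\,\sup_I|p_2|.
\]
Now a) holds because $h'$ divides $\phi'$, and b) because $(h')^2$ divides $\Phi''$. For c), note that $\Psi''\ge0$ divides $\phi_0''$. Also $\omega$ divides $h''$, so
\[
z_0^{2k}|\Rem_h|\le C|I|^2\sup_Iy^{2k}\,\sup_I\omega\le C\Rem_\Psi.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:round}]
For a tuple $\mathbf u$ of points of $\M$, let $\gr\mathbf u:=(\ip{u_i,u_j})_{i<j}$. Choose $\mathbf u^*\in\M^m$ so that any polynomial of degree at most $\deg Q$ that vanishes on $\mathbf u^*$ vanishes on $\M$. In particular, $\mathbf u^*$ spans $\R^{N_1}$. Put $r:=m+2$, and call the first $m$ points of a tuple its \emph{anchors}.

If $\gr\mathbf u=\gr\mathbf u^*$, then $\mathbf u=R\mathbf u^*$ for an orthogonal map $R$. The polynomial map $Q(R\,\cdot)$ vanishes on $\mathbf u^*$ and hence on $\M$, so $R\in\mathcal G$. By compactness, if $O$ is a small open neighborhood of $\gr\mathbf u^*$, then all $m$-tuples with array in $O$ are close to $\mathcal G\mathbf u^*$. They therefore span $\R^{N_1}$, and determine polynomials of degree at most $\deg Q$ on $\M$, with uniform constants.

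We claim that two $m$-tuples, or two $r$-tuples, whose anchor arrays lie in $O$ satisfy
\begin{equation}\label{eq:rigid}
\min_{R\in\mathcal G}|R\mathbf u-\mathbf u'|\le C\alpha,\qquad\alpha:=|\gr\mathbf u-\gr\mathbf u'|.
\end{equation}
Applying Gram--Schmidt to a basis chosen among the anchors gives an orthogonal $R$ with $|R\mathbf u-\mathbf u'|\le C\alpha$. Then $|Q(R\,\cdot)|\le C\alpha$ on the anchors of $\mathbf u$, and hence on $\M$. The smooth map $R\mapsto Q(R\,\cdot)|_\M$ on the orthogonal group vanishes exactly on $\mathcal G$. The kernel of its differential there is the tangent space of $\mathcal G$, because a linear vector field tangent to $\M$ generates a flow preserving $\M$. Thus $\dist(R,\mathcal G)\le C\alpha$, which proves \eqref{eq:rigid}.

Let $\Sigma:=\gr(\M^r)$. The group $\mathcal G$ acts freely on tuples with anchor array in $O$, and by \eqref{eq:rigid} the map $\gr$ embeds the quotient manifold. So the part of $\Sigma$ lying over $O$ is a smooth submanifold, near which $\dist(\cdot,\Sigma)^2$ is smooth. A partition of unity gives a smooth function $\Gamma_0\ge\dist(\cdot,\Sigma)^2$ on the arrays over $O$ that vanishes on $\Sigma$. Let $\chi\ge0$ be a smooth function of the anchor array, compactly supported in $O$ and with mean one for uniform points. Put $\Gamma:=\chi\Gamma_0$.

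Suppose that $\E\chi(\mathbf T)\ge1/2$. Let $\xi(x,y)$ be the distance to $\Sigma$ of the $T$-array of $(x_1,\dots,x_m,x,y)$. By averaging, we can fix $x_1,\dots,x_m$ with $\chi>0$ and $\E\xi^2\le2\E\Gamma(\mathbf T)$. Let $\mathbf u\in\M^m$ be a best fit to their $T$-array, and let $X(x)$ be a measurably chosen minimizer of $\sum_i(\ip{u_i,v}-T(x_i,x))^2$ over $v\in\M$.

It remains to show that $|T(x,y)-\ip{X(x),X(y)}|\le C\xi(x,y)$. The left side is at most $\xi+2$, so we may assume that $\xi$ is small. Let $(\mathbf u',v,v')\in\M^r$ attain the distance $\xi$. Both $\gr\mathbf u$ and $\gr\mathbf u'$ are within $\xi$ of the anchor array, so they lie in $O$. By \eqref{eq:rigid} we may apply an element of $\mathcal G$ and assume that $|\mathbf u'-\mathbf u|\le C\xi$. Then $v$ fits the numbers $T(x_i,x)$ to within $C\xi$, and hence so does $X(x)$. Since $\mathbf u$ spans uniformly, $|X(x)-v|\le C\xi$. Likewise $|X(y)-v'|\le C\xi$, and the claim follows.
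\end{proof}

\section{Details for Section 2}\label{app:rest}

\begin{proof}[Proof of Corollary \ref{cor:noise}]
The densities of an affine function of a kernel are linear combinations of its own densities. So it suffices to force $W$ among bounded real symmetric kernels, and by Theorem \ref{thm:main} it suffices to force the values to lie in $\{0,1\}$.

The neighborhoods in $W$ form a semialgebraic family, so for some $n$ they shatter no set of $n$ points. Thus $U=W$ satisfies
\[
\prod_{S\subset\{1,\dots,n\}}\ \prod_{i\in S}U(x_i,y_S)\prod_{i\notin S}\big(1-U(x_i,y_S)\big)=0.
\]
We use two facts about bounded symmetric kernels from \cite[Lemmas 3.4 and 3.3]{LS}. First, the almost everywhere vanishing of a linear combination of rooted densities of simple graphs is equivalent to the vanishing of one linear combination of unrooted densities of simple graphs. Second, such an identity persists when pairwise non-adjacent roots are identified. By the first, finitely many densities force the displayed identity. By the second, we may identify all the $x_i$ and all the $y_S$, and obtain $U(1-U)=0$ almost everywhere.
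\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:generic}]
For finite $\F$, the densities of the graphs in $\F$ define a continuous polynomial map $t_\F$ on the affine space of continuous $\varphi$ with $\int\varphi\,d\sigma=1$. Its differential attains its maximal rank $r(\F)$ on an open dense set.

We claim that $r(\F)$ is unbounded. Take $n$ generic points of $\M$, and add generic points distinguishing each pair of them, which is possible because $W$ is reduced. Delete points with repeated rows in the resulting adjacency matrix. This leaves $n'\ge n$ points with distinct rows, no pair of which lies at a jump of $w$. Convex combinations of narrow bumps at these points give step graphons with this matrix and arbitrary weights. A weighted graph with distinct rows is determined up to isomorphism by its densities \cite[Chapter 5]{Lbook}. So the densities determine a point of the open simplex of weights up to finitely many choices.

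Choose a finite family and a point of the simplex at which the rank on the simplex is as large as possible. If this rank were less than $n'-1$, the level set through the point would contain a curve, and by maximality every density would be constant on it. This is impossible, and the claim follows.

Thus every $\F$ is contained in some $\F'$ with $r(\F')>r(\F)$. On the open dense set where both ranks are maximal, $t_{\F'}$ is not locally constant on the level manifolds of $t_\F$. So $\F$ does not force the graphon at any positive $\varphi$ in this set. Intersecting over the countably many families $\F$ completes the proof.
\end{proof}

\end{document}
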